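# Lower Bounds for Descent and Enumeration in Fixed-Rank Unsupervised Least-Squares Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised regularized least-squares classification asks for the two-class labeling of $n$ patterns that a kernel ridge model fits best. For a centered kernel matrix of fixed rank $r\ge3$ with given eigendecomposition, Gieseke, Pahikkala, and Igel solve this task by enumerating the $\mathcal O(n^{r-1})$ vertices of a zonotope. We prove three unconditional lower bounds that limit possible improvements. First, alternating between fitting and relabeling takes $\Theta(n^{r-1})$ iterations in the worst case for every fixed $r\ge2$, even from a random start. Second, there are instances without spurious local optima on which every monotone method that changes at most $k$ labels per step needs $\Omega((n/k)^{r-1})$ steps from a specified start. Third, for fixed $r\ge4$, an instance without zero patterns can have $\Omega(n^{r-3})$ optimal partitions, all of which a listing algorithm must report. The first bound also shows that Lloyd's $k$-means method can take exponentially many iterations with only two centers when the dimension grows. We do not rule out faster algorithms of other kinds for finding a single optimum.

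**Keywords:** Maximum Margin Clustering, Local Search, Zonotopes, Lower Bounds

## 1. Introduction

Maximum margin clustering (Xu et al., 2005) treats the labels of a classification problem as optimization variables. Its square-loss variant is usually addressed by descent. Zhang et al. (2007) alternate between fitting a model and relabeling the patterns, whereas Gieseke et al. (2009) and Pahikkala et al. (2012) change individual labels.

Gieseke et al. (2013) give an exact method. They rewrite the task as a convex quadratic zero-one maximization problem and apply the enumeration of Allemand et al. (2001). For rank $r\ge3$ this takes $\mathcal O(n^{r-1})$ time, the order of the number of vertices of a zonotope in $\mathbb R^r$ with $n$ generators.

Inspecting every vertex seems wasteful. One might expect a descent method to visit few of them, and hence to be a faster exact method whenever it does not get stuck. One might also expect few vertices to be optimal, since optimal vertices lie on a common sphere and a zonotope has only $rn$ parameters. Both expectations fail in the worst case.

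Known lower bounds do not settle these questions. Maximizing the Euclidean norm over a zonotope is W[1]-hard in the dimension (Das et al., 2026; Dewasurendra and Jayawardhana, 2026), but this gives only conditional bounds and does not determine the exponent. Exponentially long trajectories are known for threshold networks (Goles and Olivos, 1981) and for local search in binary quadratic optimization (Papp, 2007), with no restriction on the rank.

For Lloyd's method, Har-Peled and Sadri (2005) obtain $\Omega(n)$ iterations with two centers, and we know of no larger bound for a constant number of centers. The superpolynomial bounds of Arthur and Vassilvitskii (2006) and Vattani (2011) use a growing number of centers.

**Contribution:** We prove the following for every regularization parameter. The instances have linear kernels and may depend on this parameter.

1. For $r\ge2$ and $n\ge8(r-1)$, the worst-case number of iterations of alternating optimization lies between $\big(\frac{n}{8(r-1)}\big)^{r-1}$ and $\big(\frac{4en}{r-1}\big)^{r-1}$. The lower bound holds from a random start, except with probability exponentially small in $n/r$ (Theorems 2 and 6). It carries over to Lloyd's method with two centers (Corollary 7).
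2. For $r\ge2$ and $n\ge8k(r-1)$, there is an instance with a single locally optimal partition, and a start from which every monotone method changing at most $k$ labels per step needs $\big(\frac{n}{8k(r-1)}\big)^{r-1}$ steps to reach it (Theorem 8). For $k=1$ and fixed $r$, this is tight up to a factor $\mathcal O(n)$.
3. For fixed $r\ge4$ and patterns that are nonzero in feature space, the largest possible number of optimal partitions lies between $\Omega(n^{r-3})$ and $\mathcal O(n^{r-1})$ (Theorem 9).

The first two results rest on the familiar idea of repeatedly restarting a slow subsystem, as in the reset widgets of Arthur and Vassilvitskii (2006). Our point is that one additional dimension suffices for linearly many restarts. The third result combines the choice of a popular lattice sphere, due to Behrend (1946), with a zonotope that touches its circumscribed sphere at all the corresponding points.

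## 2. Mathematical Background

We recall the optimization task and give the upper bounds against which our constructions are measured.

### 2.1. Unsupervised Regularized Least-Squares Classification

Fix $\lambda>0$. An *instance* is a positive semidefinite kernel matrix $K\in\mathbb R^{n\times n}$ that is centered, that is, $K\mathbf 1=0$. For a labeling $y\in\{-1,+1\}^n$, one has (Gieseke et al., 2013)

$$F(y):=\min_{c\in\mathbb R^n}\ \|y-Kc\|^2+\lambda c^{\mathrm T}Kc=n-y^{\mathrm T}Qy,\qquad Q=K(K+\lambda I)^{-1},$$

and the fitted values are $Qy$. A *partition* is a pair $\pm y$. If $K$ has rank $r$, then $Q$ is a positive multiple of $C^{\mathrm T}C$ for some $C\in\mathbb R^{r\times n}$ with columns $c_i$. Minimizing $F$ thus amounts to

$$\underset{y\in\{-1,+1\}^n}{\text{maximize}}\ \|Cy\|^2. \tag{1}$$

We need the converse of this reduction.

**Lemma 1** *Let $C\in\mathbb R^{r\times n}$ have rank $r$ and satisfy $C\mathbf 1=0$. Then there are $n$ centered patterns in $\mathbb R^r$ whose linear kernel matrix has rank $r$ and for which $Q$ is a positive multiple of $C^{\mathrm T}C$.*

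**Proof** The eigenvalues of $Q=C^{\mathrm T}C/(1+\operatorname{tr}C^{\mathrm T}C)$ lie in $[0,1)$. Hence $K=\lambda Q(I-Q)^{-1}$ is positive semidefinite, has the same null space as $C$, and satisfies $K(K+\lambda I)^{-1}=Q$. Take the rows of a factor $X\in\mathbb R^{n\times r}$ with $K=XX^{\mathrm T}$. ■

### 2.2. Descent Methods

Label $i$ is *misclassified* if $y_i(Qy)_i<0$, or equivalently $y_i\langle c_i,Cy\rangle<0$. Flipping any nonempty set of misclassified labels strictly increases (1), because $\|v'\|^2-\|v\|^2\ge2\langle v,v'-v\rangle$.

*Alternating optimization* flips all misclassified labels in each iteration and stops when there are none. This is the square-loss scheme of Zhang et al. (2007), with centering in place of their balancing step.

A *$k$-descent* is any sequence of labelings along which $F$ does not increase and consecutive labelings differ in at most $k$ positions. The rule that selects the steps is arbitrary. A labeling is *locally optimal* if no single flip decreases $F$.

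Call $y$ *consistent* on an index set $J$ if some $u\in\mathbb R^r$ satisfies $y_i\langle c_i,u\rangle>0$ for all $i\in J$. At most $2\sum_{i<r}\binom{n-1}{i}$ sign patterns on $J$ are consistent (Cover, 1965).

**Theorem 2** *Consider an instance of rank $r\ge2$.*

*(a) Alternating optimization stops after at most $(4en/(r-1))^{r-1}$ iterations.*

*(b) For fixed $r$, every labeling is the start of some 1-descent that reaches a locally optimal labeling in $\mathcal O(n^r)$ steps.*

**Proof** (a) Let $y^t$ be the iterates and $v_t=Cy^t$. We may assume $v_0\ne0$. For $t\ge1$, let $I_t$ contain the indices $i$ with $c_i$ orthogonal to $v_0,\dots,v_{t-1}$. At most $r$ different sets $I_t$ occur.

On $I_t$, the labelings $y^t$ and $y^0$ agree. On its complement, $y^t$ is consistent, with witness $\sum_{s<t}\delta^{t-1-s}v_s$ for small $\delta>0$. No iterate repeats, so there are at most $2r\sum_{i<r}\binom{n-1}{i}\le(4en/(r-1))^{r-1}$ iterations.

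(b) Perturb $C$ so that its columns are pairwise nonparallel and no $\langle c_i,Cy\rangle$ vanishes, while keeping all strict inequalities between objective values. A strictly improving path to a local optimum of the perturbed task is then a path of the required kind.

Suppose that $y$ is consistent on $J$ and some label in $J$ is misclassified. Move a generic witness $u$ straight towards $Cy$. The first hyperplane $c_i^\perp$ with $i\in J$ that it crosses belongs to a misclassified label. Flipping this label improves the objective and preserves consistency on $J$. After $\mathcal O(n^{r-1})$ such flips, $J$ is *settled*, meaning that it has no misclassified label.

If $J$ is settled and $j\notin J$, flip $j$ if it is misclassified. The labeling is then consistent on $J\cup\{j\}$. Adding the indices one by one therefore settles all of them in $\mathcal O(n^r)$ flips.

Whenever some flip $j$ is still improving, perform it, settle the other indices, add $j$ as above, and settle again. Every labeling visited in this stage is consistent on some set of $n-1$ indices. There are $\mathcal O(n^r)$ such labelings, and none repeats. ■

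## 3. Lower Bounds via Convex Zero-One Programming

We first construct slow zero-one systems with linear terms and then turn them into instances of (1). The number of optimal partitions is treated last.

### 3.1. Nested Counters

A *system* of dimension $d$ consists of integer vectors $a_1,\dots,a_N$ that span $\mathbb R^d$ and have positive coordinate sums, together with thresholds $b_i\in\gamma\mathbb Z\setminus\mathbb Z$. Here $1/\gamma$ is a positive integer. For a state $z\in\{0,1\}^N$, put $x(z)=\sum_iz_ia_i$ and define the *energy* and the *scores*

$$E(z)=\sum_{i<j}z_iz_j\langle a_i,a_j\rangle-\sum_ib_iz_i,\qquad s_i(z)=\langle a_i,x(z)\rangle-b_i.$$

Energies are multiples of $\gamma$, and scores are nonzero multiples of $\gamma$. The *update* $U(z)$ has a one in position $i$ exactly if $s_i(z)>0$.

Switching variable $i$ from zero to one, with the other variables as in $z$, changes the energy by $s_i(z)-z_i\|a_i\|^2$. Consequently,

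$$U(z)_i\ne z_i\quad\Longrightarrow\quad\text{flipping } z_i \text{ strictly increases } E. \tag{2}$$

Fix integers $k,\ell\ge1$ and let $L=4k\ell$. We build systems $\mathcal S_d$ of dimension $d$ with $dL$ variables. The system $\mathcal S_0$ is empty, with $\gamma=1$; its only state is denoted by both $\mathbf 0$ and $\mathbf 1$.

Suppose that $\mathcal S_{d-1}$ is given. Let $w\in\mathbb R^{d-1}$ be the all-ones vector, $p(z)=\langle w,x(z)\rangle$, and $P=p(\mathbf 1)$. The integer $p(z)\in[0,P]$ equals $0$ only at $\mathbf 0$ and equals $P$ only at $\mathbf 1$. Put $\varepsilon=\gamma/(L+1)$, and choose a positive integer $G$ with

$$G\langle w,a_i\rangle>|s_i(z)|\quad\text{for all } i \text{ and } z. \tag{3}$$

Let $\Gamma$ be a further positive integer, to be specified later.

We add a counter with values $t=0,\dots,L$. The value $t$ belongs to *round* $q=\lfloor t/(4k)\rfloor$ and *phase* $\lfloor t/k\rfloor\bmod4$. Define $W_t(z)$ by the following table.

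| Phase | Purpose | $W_t(z)-\varepsilon t-qGP$ | $\phi_t$ |
|---|---|---|---|
| 0 | run $\mathcal S_{d-1}$ | $0$ | $0$ |
| 1 | test $z=\mathbf 1$ | $-\Gamma(P-p(z))$ | $\Gamma$ |
| 2 | reset $\mathcal S_{d-1}$ | $G(P-p(z))$ | $-G$ |
| 3 | test $z=\mathbf 0$ | $GP-(G+\Gamma)p(z)$ | $-G-\Gamma$ |

Thus $W_t(z)=\phi_tp(z)+\psi_t$ for constants $\psi_t$, and $\phi_0=\psi_0=0$. The increment $W_{t+1}(z)-W_t(z)$ equals $\varepsilon$ within a phase. On leaving phases 0, 1, 2, and 3, it equals

$$\varepsilon-\Gamma(P-p),\quad\varepsilon+(G+\Gamma)(P-p),\quad\varepsilon-\Gamma p,\quad\varepsilon+(G+\Gamma)p,$$

respectively. It is therefore positive, except on leaving phase 0 with $z\ne\mathbf 1$ or phase 2 with $z\ne\mathbf 0$. In these two cases it is negative, and we call the counter *blocked*.

To obtain $\mathcal S_d$, append a zero coordinate to the old vectors. For $j=1,\dots,L$, put $\sigma_j=\phi_j-\phi_{j-1}$ and add a variable $\zeta_j$ with

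$$a'_j=(\sigma_jw,\,H),\qquad b'_j=(j-1)H^2+\sigma_j\phi_{j-1}\|w\|^2-(\psi_j-\psi_{j-1}),$$

where $H>(G+\Gamma)d$ is an integer. Since $\psi_j-\psi_{j-1}\in\varepsilon+\mathbb Z$, this is a system with $\varepsilon$ in place of $\gamma$.

Write $E'$ for its energy and $|\zeta|=\sum_j\zeta_j$. Let the *prefix* $\pi_t$ consist of $t$ ones followed by zeros. At the state $(z,\pi_t)$,

$$\text{old variable } i \text{ has score } s_i(z)+\phi_t\langle w,a_i\rangle,\qquad\zeta_{t+1}\text{ has score } W_{t+1}(z)-W_t(z). \tag{4}$$

Summing the latter scores gives

$$E'(z,\pi_t)=E(z)+W_t(z). \tag{5}$$

For arbitrary real vectors $(z,\zeta)$, the score of $\zeta_j$ is

$$H^2(|\zeta|-j+1)+e_j(z,\zeta), \tag{6}$$

where

$$e_j=\sigma_jp(z)+\sigma_j\|w\|^2\Big(\sum_i\sigma_i\zeta_i-\phi_{j-1}\Big)+\psi_j-\psi_{j-1}$$

does not depend on $H$. We always take $H$ so large that $|e_j|<H^2$ whenever all entries of $(z,\zeta)$ lie in $[-2,2]$.

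**Lemma 3** *An update of $\mathcal S_d$ turns any binary $\zeta$ into $\pi_{|\zeta|}$ or $\pi_{|\zeta|+1}$. From $(z,\pi_t)$ with $t<L$, the counter advances exactly if it is not blocked. The all-ones state is the only fixed point.*

**Proof** By (6), the score of $\zeta_j$ is positive for $j\le|\zeta|$ and negative for $j\ge|\zeta|+2$. Together with (4), this gives the first two claims.

A fixed point thus has the form $(z,\pi_t)$. By (3) and (4), the old variables are updated to $U(z)$ in phase 0 and to $\mathbf 0$ in phases 2 and 3. By induction, a fixed point has $z=\mathbf 1$ in phase 0, and it has $z=\mathbf 0$ in phase 2. Its counter is therefore not blocked, which forces $t=L$ and $z=\mathbf 1$. Conversely, this state is fixed. ■

**Lemma 4** *Let $k=1$ and $d\ge1$. The system $\mathcal S_d$ needs at least $4(\ell+1)^d-4$ updates to get from $\mathbf 0$ to $\mathbf 1$. From any state $(z,\pi_t)$, it needs at least $(L-t-5)(\ell+1)^{d-1}$ updates.*

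**Proof** Let $T_d$ be the number of updates from $\mathbf 0$ to $\mathbf 1$, with $T_0=0$. Start at $(\mathbf 0,\pi_{4q})$ with $q<\ell$. The counter is blocked for $T_{d-1}$ updates, until $z=\mathbf 1$. It then passes through the next three phases, and it leaves phase 2 only with $z=\mathbf 0$. Hence the system arrives at $(\mathbf 0,\pi_{4q+4})$, and the round takes at least $T_{d-1}+4$ updates.

After $\ell$ rounds, the old system runs once more. This gives $T_d+4\ge(\ell+1)(T_{d-1}+4)$ and the first claim.

For the second claim, assume $t<L-5$. The counter must pass the least $t'\ge t$ with $t'\equiv2\pmod4$, and $t'\le t+3$. It then arrives at $(\mathbf 0,\pi_{t'+2})$. At least $(L-t-5)/4$ rounds remain, each with at least $4(\ell+1)^{d-1}$ updates. ■

**Lemma 5** *For every $k$ and $d\ge1$, the parameters can be chosen so that the following holds in $\mathcal S_d$. Every path from $\mathbf 0$ to $\mathbf 1$ that has nondecreasing energy and changes at most $k$ variables per step has at least $(\ell+1)^d$ steps.*

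**Proof** In each extension, take $\Gamma>\max E+\ell GP+1$. By (5), the energy of $(z,\pi_t)$ is then negative in phase 1 unless $z=\mathbf 1$, and in phase 3 unless $z=\mathbf 0$.

The only part of $E'(z,\zeta)$ that depends on $H$ is

$$-H^2\Big(\sum_j(j-1)\zeta_j-\binom{|\zeta|}{2}\Big).$$

The bracket vanishes on prefixes and is at least one otherwise. Enlarge $H$ until all states in which $\zeta$ is not a prefix have negative energy.

The path starts at energy zero, so it avoids all these states. In particular, its counter is well defined and changes by at most $k$ per step. It cannot jump over a phase.

For $q<\ell$, let $\tau_q$ be the first time at which the counter is at least $4kq+k$, and let $\tau_\ell$ be the final time. Put $\tau'_0=0$. For $q\ge1$, let $\tau'_q$ be the last time before $\tau_q$ at which the counter is below $4kq$. Then $z=\mathbf 0$ at time $\tau'_q$ and $z=\mathbf 1$ at time $\tau_q$. Strictly between these times, the counter is in phase 0 of round $q$. Moreover, $\tau_{q-1}\le\tau'_q$, so the $\ell+1$ intervals $[\tau'_q,\tau_q]$ share no step.

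On the $q$th interval, including its endpoints, (5) reads

$$E'=E(z)+qGP+\varepsilon t.$$

Any decrease of $E$ is at least $\gamma>\varepsilon L$, so $E$ is nondecreasing there. Each interval therefore has at least $(\ell+1)^{d-1}$ steps, by induction if $d\ge2$ and trivially if $d=1$. ■

### 3.2. Lower Runtime Bounds

One more dimension removes the thresholds. Given $r\ge2$ and $n\ge8k(r-1)$, put

$$d=r-1,\qquad\ell=\Big\lfloor\frac{n}{8kd}\Big\rfloor,\qquad N=4k\ell d,\qquad m=n-N-1\ge3k\ell.$$

Take $\mathcal S_d$ with all its variables numbered $1,\dots,N$, a parameter $\theta\in\{0,1\}$, and a large number $M$. Define

$$c_0=(0,M),\qquad c_i=\Big(a_i,\ -\frac{b_i+\theta\|a_i\|^2/2}{M}\Big),\qquad v(z)=c_0+\sum_{i=1}^Nz_ic_i.$$

The columns of $C$ are $c_0,\dots,c_N$ and $m$ *balancing columns*, each equal to $-v(\mathbf 1)/m$. Then $C\mathbf 1=0$ and $C$ has rank $r$, so Lemma 1 applies.

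Represent a partition by its labeling with $y_0=+1$. Let $z_i=(1+y_i)/2$, and let $\alpha$ be the fraction of balancing columns labeled $+1$. Then $Cy=2(v(z)-\alpha v(\mathbf 1))$. For $\alpha<1$, this becomes

$$Cy=2(1-\alpha)\,v(\tilde z),\qquad\tilde z=\frac{z-\alpha\mathbf 1}{1-\alpha}. \tag{7}$$

There are finitely many labelings, so all estimates below for $M\to\infty$ are uniform over them.

**Theorem 6** *Let $r\ge2$, $n\ge8(r-1)$, and $\ell=\lfloor n/(8(r-1))\rfloor$. There is an instance of rank $r$ with $n$ patterns on which alternating optimization takes at least*

$$\Big(\frac{n}{8(r-1)}\Big)^{r-1}$$

*iterations from a specified start. The same bound holds with probability at least $1-3e^{-\ell/64}$ from a uniformly random labeling. The entries of $C$ are rationals with $\mathcal O(r\log n)$ bits.*

**Proof** Use $k=1$, $\Gamma=1$, and $\theta=0$. As $M\to\infty$,

$$\langle c_i,v(\tilde z)\rangle=s_i(\tilde z)+\mathcal O(M^{-2})\qquad(1\le i\le N), \tag{8}$$

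while both $\langle c_0,v(\tilde z)\rangle$ and $\langle v(\mathbf 1),v(\tilde z)\rangle$ equal $M^2+\mathcal O(1)$.

For large $M$, an iteration from a labeling with $\alpha<1$ therefore keeps $y_0=+1$ and produces $\alpha=0$. Once $\alpha=0$, the iterations are exactly the updates of $\mathcal S_d$, and no fitted value is zero. From $\alpha=0$ and $z=\mathbf 0$, Lemma 4 gives at least $4(\ell+1)^d-4\ge(\ell+1)^d$ iterations, as required.

Now start at random, and let $t$ be the number of ones among the $L=4\ell$ variables added last. By Hoeffding's inequality, $t\le9L/16$ and $|\alpha-1/2|\le1/16$ hold except with probability

$$e^{-L/128}+2e^{-m/128}\le3e^{-\ell/64}.$$

On this event, the entries of $\tilde z$ lie in $[-2,2]$, and its last $L$ entries sum to $(t-\alpha L)/(1-\alpha)\le L/2$.

By (6), (7), and (8), the first iteration sets $\zeta_j=0$ for all $j\ge L/2+3$. By Lemma 3, the next update produces a prefix of length at most $L/2+3$. Lemma 4 now gives at least $(2\ell-8)(\ell+1)^{d-1}$ further iterations. This is at least $(\ell+1)^d$ for $\ell\ge9$. For smaller $\ell$, the probability bound is vacuous.

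It remains to bound the numbers. We maintain an integer $B\ge1$ such that

$$\sum_i\|a_i\|\le B,\qquad|b_i|\le B\|a_i\|,\qquad\langle w,a_i\rangle\ge\|a_i\|/2.$$

These inequalities give $|s_i(z)|\le2B\|a_i\|$, so $G=5B$ satisfies (3). They also give $P\le\sqrt d\,B$ and $|\sigma_j|\le6B$, whence $|e_j|=\mathcal O(LdB^2)$ in (6). We can thus take $H=\kappa LdB$ with a large absolute integer $\kappa$. The extended system satisfies the three inequalities with $3LH$ in place of $B$.

In the end, $\log B=\mathcal O(d\log n)$ and $\gamma=(L+1)^{-d}$. The error in (8) is $\mathcal O(B^4/M^2)$, and the errors in the other two estimates are $\mathcal O(B^2)$. A large constant multiple of $B^2/\gamma$ therefore suffices for $M$. ■

Together with Theorem 2(a), this shows that the worst case is $\Theta(n^{r-1})$ for fixed $r$, which is also the order of the number of zonotope vertices.

**Corollary 7** *For $r\ge2$ and even $n\ge16(r-1)$, there are a multiset of $n$ points in $\mathbb R^r$ with $\mathcal O(r\log n)$-bit coordinates and an initial clustering on which Lloyd's method with two centers takes at least $(n/(16(r-1)))^{r-1}$ iterations. For $r-1=\lfloor n/32\rfloor$, this is $2^{\Omega(n)}$.*

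**Proof** Apply Theorem 6 with $n/2$ columns and take the points $\pm c_i$. The clusters $\{y_ic_i\}$ and $\{-y_ic_i\}$ have centroids $\pm2Cy/n$. The point $c_i$ is closer to the first centroid exactly if $\langle c_i,Cy\rangle>0$. No ties occur from the specified start, so Lloyd's method reproduces alternating optimization. ■

The next bound holds however the steps are selected.

**Theorem 8** *Let $r\ge2$, $k\ge1$, and $n\ge8k(r-1)$. There is an instance of rank $r$ with $n$ patterns that has exactly one locally optimal partition, and a labeling from which every $k$-descent to this partition has at least*

$$\Big(\frac{n}{8k(r-1)}\Big)^{r-1}$$

*steps.*

**Proof** Use the system of Lemma 5 and $\theta=1$. As $M\to\infty$, every labeling satisfies

$$\tfrac14\|Cy\|^2=(1-\alpha)^2M^2+\mathcal O(1),$$

and those with $\alpha=0$ satisfy

$$\tfrac14\|Cy\|^2=M^2+2E(z)+\mathcal O(M^{-2}).$$

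For large $M$, a smaller $\alpha$ thus gives a strictly better objective. Among labelings with $\alpha=0$, so does a larger energy.

If $\alpha>0$, flipping a positive balancing label is an improvement. If $\alpha=0$ and $z\ne\mathbf 1$, Lemma 3 and (2) provide an improving flip. The only locally optimal partition is therefore given by $\alpha=0$ and $z=\mathbf 1$.

A $k$-descent from $\alpha=0$ and $z=\mathbf 0$ keeps $\alpha=0$. It cannot change $y_0$, since all balancing labels would have to change with it and $m+1>k$. Hence it induces a path of nondecreasing energy in $\mathcal S_d$ with at most $k$ changes per step. By Lemma 5, this path has at least $(\ell+1)^d$ steps. ■

### 3.3. The Number of Optimal Partitions

A pattern with $K_{ii}=0$ has $c_i=0$ and can be labeled freely, so we exclude such patterns. An optimal labeling then satisfies $y_i\langle c_i,Cy\rangle\ge\|c_i\|^2>0$ for all $i$, because no flip improves it. It is thus consistent, and there are $\mathcal O(n^{r-1})$ optimal partitions.

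Products of regular polygons give $\Omega(n^{\lfloor r/2\rfloor})$ optimal partitions. The following bound is stronger for $r\ge7$ and determines the exponent up to an additive 2.

**Theorem 9** *Let $r\ge4$, $d=r-1$, and $L=\lfloor(n-2)/(8d^2)\rfloor\ge1$. There is an instance of rank $r$ with $n$ patterns and positive diagonal that has at least $L^{r-3}/d$ optimal partitions. For fixed $r$, every algorithm that lists all optimal partitions of such instances therefore needs $\Omega(n^{r-3})$ time in the worst case.*

**Proof** The function $\|x\|^2$ takes at most $dL^2$ values on $\{1,\dots,L\}^d$. Choose a level set $X$, say $\|x\|^2=\rho$, with $|X|\ge L^{d-2}/d$. We construct a zonotope in the unit ball that touches the sphere in every direction $(x,M)$ with $x\in X$. All limits below refer to $M\to\infty$.

Let $\Psi(s)=\sqrt{M^2+s}$. Since $\Psi''\ge-1/(4M^3)$ on $[0,\infty)$, Taylor's theorem gives

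$$h(x):=\Psi(\rho)+\Psi'(\rho)(\|x\|^2-\rho)-\frac{(\|x\|^2-\rho)^2}{8M^3}\le\sqrt{M^2+\|x\|^2} \tag{9}$$

for all $x\in\mathbb R^d$, with equality on $X$. Write

$$h(x)=\kappa_0+\kappa_1\|x\|^2-\frac{\|x\|^4}{8M^3}.$$

Then $\kappa_0\le M$, $\kappa_0/M\to1$, and $M\kappa_1\to1/2$.

We next split $h$ into univariate functions. Let $A$ consist of the $d^2$ vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$ with $i<j$. Put $\omega_a=(4-d)/3$ for the unit vectors and $\omega_a=1/6$ for the others. Expanding both sides verifies the classical identities

$$\sum_{a\in A}\langle a,x\rangle^2=(2d-1)\|x\|^2,\qquad\sum_{a\in A}\omega_a\langle a,x\rangle^4=\|x\|^4.$$

Hence $h(x)=\kappa_0+\sum_a\varphi_a(\langle a,x\rangle)$, where

$$\varphi_a(t)=\frac{\kappa_1t^2}{2d-1}-\frac{\omega_at^4}{8M^3}.$$

Let $D=2d^2L$. The polynomial $M\varphi_a$ converges coefficientwise to $t^2/(4d-2)$. For large $M\ge2D$, each $\varphi_a$ is therefore convex on $[-8D,8D]$ and satisfies $|\varphi_a'|\le L/M$ on $[-2L,2L]$.

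Let $\tilde\varphi_a$ be the maximum of the tangents of $\varphi_a$ at the integers $-2L,\dots,2L$, and put $\tilde h(x)=\kappa_0+\sum_a\tilde\varphi_a(\langle a,x\rangle)$. We claim that

$$\tilde h(x)\le\sqrt{M^2+\|x\|^2}\quad\text{for all } x\in\mathbb R^d,\text{ with equality on } X. \tag{10}$$

For $\|x\|\le4D$, convexity gives $\tilde h(x)\le h(x)$, so (9) applies. Equality holds on $X$, where each $\langle a,x\rangle$ is a point of tangency. For $\|x\|>4D$, we use that $\tilde h(0)\le M$ and that $\tilde h$ is $(D/M)$-Lipschitz. Thus $\tilde h(x)\le M+D\|x\|/M$, and

$$\Big(M+\frac{D\|x\|}{M}\Big)^2\le M^2+\frac{\|x\|^2}{2}+\frac{\|x\|^2}{4}.$$

This proves (10).

Each $\tilde\varphi_a$ is even, convex, and piecewise linear with at most $4L$ breakpoints, and it vanishes at zero. It can therefore be written as

$$\tilde\varphi_a(t)=\sum_j\eta_{aj}\big(|t-t_{aj}|-|t_{aj}|\big),$$

with $0<\eta_{aj}=\mathcal O(1/M)$ and $|t_{aj}|\le2L$. It follows that

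$$\tilde h(x)=\eta_0+\sum_{a,j}\eta_{aj}\,|\langle a,x\rangle-t_{aj}|,$$

where $\eta_0=\kappa_0-\mathcal O(1/M)$ is positive for large $M$.

Consider the vectors $(0,\eta_0/M)$ and $\eta_{aj}(a,-t_{aj}/M)$. Replace each such vector $c$ by the two columns $\pm c/2$. This gives at most $8d^2L+2\le n$ columns. Split one column into equal parts to obtain exactly $n$. The resulting matrix $C$ has rank $r$, has no zero column, and satisfies $C\mathbf 1=0$. By Lemma 1, it defines an instance with positive diagonal.

For $u=(x,M)$, (10) yields

$$\max_y\langle u,Cy\rangle=\sum_i|\langle c_i,u\rangle|=\tilde h(x)\le\|u\|.$$

By homogeneity, symmetry, and continuity, $\max_y\langle u,Cy\rangle\le\|u\|$ holds for all $u\in\mathbb R^r$. Hence $\|Cy\|\le1$ for every labeling.

For $x\in X$, some labeling attains $\langle u,Cy\rangle=\|u\|$, which forces $Cy=u/\|u\|$. This labeling is optimal. The unit vectors obtained for different $x\in X$ are distinct and have a positive last coordinate, so they belong to different partitions. ■

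## 4. Conclusions

The exponent $r-1$ of Gieseke et al. (2013) comes from counting vertices, and descent methods cannot avoid it in the worst case. Alternating optimization attains exactly this exponent. Monotone methods with a bounded number of label changes per step need at least as many steps from a suitable start, up to a factor independent of $n$, even without spurious local optima. For listing all optimal partitions, no algorithm can lower the exponent by more than two.

Our instances use patterns on widely different scales, so the bounds say little about typical data. They also leave open how fast an unrestricted algorithm can find one optimal partition. Two further gaps remain: a factor $n$ between Theorems 2(b) and 8 for single flips, and a factor $n^2$ in the number of optimal partitions.
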